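# Proportional Shares of One Frame across Overlapping Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stiefel relaxation of fair subset selection asks one orthonormal $k$-frame to serve $M$ category kernels. We ask how much of its stand-alone optimum each category can keep when the categories overlap. For every budget $k\ge2$ and any prescribed shares summing to one, we show that a single real frame gives every category at least its share. The worst-case cost of sharing is therefore exactly $\log M$ in normalized log-determinant. Disjoint categories attain this cost, and any nonorthogonality between the leading eigenspaces lets every category do strictly better. The statement is false at $k=1$, where the cost for general kernels is asymptotically $2\log M$. The proof rests on a sharp plank theorem for real determinants, and it gives a polynomial-time construction to any fixed accuracy. We also show that local maxima of the relaxation can miss these shares by an unbounded factor, and that every subset is the leverage rounding of a frame within $\log(6kM)$ of the relaxed optimum.

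## 1 Introduction

A training subset drawn from multi-label data has to be diverse for many categories at once. Xu, Zhang and Nguyen (2026) score a size-$k$ subset by one log-determinant per category and maximize a soft minimum of the scores. They then relax the subset to an orthonormal frame. A single category would choose its own leading eigenvectors, but several categories must share the same $k$ columns.

For disjoint categories, sharing is simple. Each column can superpose one direction from every category, and each category keeps a $1/M$ fraction of its squared length. Xu et al. use this construction to show that their relaxation is loose on partitions. With overlap, the superposed directions interfere, and cancellation in one direction makes a determinant vanish.

For a single column this interference can be unavoidable: there are kernels for which the best common fraction is of order $1/M^2$. We ask whether the same can happen with more columns. It cannot, and two columns already suffice.

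**Contributions.**

1. **The exact cost of sharing.** For $k\ge2$, every division of one into shares is attainable for arbitrary kernels. The result is sharp. Among rank-$k$ kernels, mutually orthogonal ranges are the only worst case (Section 3).
2. **A plank theorem for determinants.** We find a matrix of small Frobenius norm that keeps $M$ affine determinants away from zero, with the optimal constant. Iterating the recent strong polarization inequality gives a common share of $M^{-1-1/k}$. We obtain $M^{-1}$ (Section 4).
3. **Computation and rounding.** We construct the frame with an iteration bound independent of kernel conditioning. We show that local optimality does not imply our guarantee, and that a high relaxed score places no restriction on the rounded subset (Section 5).

## 2 Background and Related Work

**Category kernels.** Let $K$ be the Gram matrix of $n$ unit feature vectors, and let $G_1,\dots,G_M\subseteq[n]$ be categories. Xu et al. (2026) use the kernels $L^{(q)}=\Omega_qK\Omega_q+\rho I$. Here $\rho$ is a ridge, and the diagonal matrix $\Omega_q$ has entry $1$ on $G_q$ and a floor $\mathrm{LO}\in[0,1]$ elsewhere. Over $\mathrm{St}(n,k)=\{V\in\mathbb R^{n\times k}:V^\top V=I_k\}$ they maximize

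$$
f_\tau(V)=\operatorname{softmin}_\tau\bigl(d_1(V),\dots,d_M(V)\bigr),\qquad d_q(V)=\tfrac1k\log\det\bigl(V^\top L^{(q)}V\bigr),
$$

where $\operatorname{softmin}_\tau(x)=-\tau\log\frac1M\sum_qe^{-x_q/\tau}$. We put $\operatorname{softmin}_0=\min$. Their solver is a self-consistent field (SCF) iteration, which they prove to be monotone for $\rho,\tau>0$ under a sufficient level shift.

**Common subspaces.** Fair PCA balances traces across groups (Samadi et al., 2018). For determinants, the closest work is that of Peregudin (2026), who rounds a concave relaxation by Gaussian sampling. In our notation, he obtains the optimal constant additive loss in $f_\tau$ for fixed $k$ and $\tau>2/k$, and proves that constant loss is NP-hard for $\tau\le2/k$. He also shows that his relaxation is exact for two rank-$k$ kernels, which covers the case $M=2$ of Theorem 1(a). His approximation bound compares an aggregate score with the best shared frame. Ours compares each category with its own optimum and holds at every temperature.

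**Plank theorems.** Given unit vectors $u_q$ and positive weights $w_q$ summing to one, there is a unit vector $v$ with $|\langle u_q,v\rangle|\ge w_q$ for all $q$ (Bang, 1951). Over $\mathbb C$ the bound improves to $\sqrt{w_q}$ (Ball, 2001). Applying Ball's theorem one column at a time gives the complex version of Theorem 1(a).

Over $\mathbb R$ this improvement is false. For equal weights the sharp bound is $\sin(\pi/2M)$, attained by equally spaced lines in a plane (Jiang and Polyanskii, 2017). What remains true is the strong polarization inequality of Martínez and Ortega-Moreno (2026). In the weighted form of Galicer et al. (2026), it gives a unit $v$ with

$$
\sum_q w_q^2/\langle u_q,v\rangle^2\le1. \tag{1}
$$

Iterating (1) gives shares $w_q^{1+1/k}$ (Appendix A.2).

Our proof builds on the maximum-principle proof of Ball's theorem by Ortega-Moreno (2021). We take the Gaussian multiplier, and the argument bounding the norm of a maximizer, from Glazyrin, Karasev and Polyanskii (2022). Our maximization over orientations is analogous to Bang's maximization over signs. The new steps are a deformation along an annulus, which controls a real $2\times2$ determinant, and a reweighting that handles odd budgets.

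## 3 Category Shares

Throughout, $L^{(1)},\dots,L^{(M)}$ are arbitrary real positive-semidefinite $n\times n$ matrices of rank at least $k$. This includes all category kernels with $\rho>0$. All proofs appear in Appendix A.

**Stand-alone optimum.** Let $E_q\in\mathrm{St}(n,k)$ hold $k$ leading eigenvectors of $L^{(q)}$. By eigenvalue interlacing, the best score available to category $q$ is

$$
d_q^\star=d_q(E_q)=\tfrac1k\sum_{i\le k}\log\lambda_i(L^{(q)}).
$$

Its *share* in a frame $V$ is $s_q(V)=\exp(d_q(V)-d_q^\star)\in[0,1]$.

**Theorem 1 (Proportional shares).** *Let $k\ge2$, and let $w_1,\dots,w_M>0$ sum to one.*

*(a) Some $V\in\mathrm{St}(n,k)$ satisfies $s_q(V)\ge w_q$ for every $q$.*

*(b) If $E_q^\top E_r\ne0$ for some $q\ne r$, all $M$ inequalities can be made strict.*

*(c) If the kernels have mutually orthogonal ranges, then $\sum_qs_q(V)\le1$ for every $V$.*

Disjoint categories with $\mathrm{LO}=\rho=0$ fall under (c). Thus any shares that disjoint categories can obtain are also available to overlapping ones.

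**The relaxed optimum.** Optimizing the shares locates the relaxed optimum using only the separate spectra.

**Corollary 1 (Cost of sharing).** *For $k\ge2$ and $\tau\ge0$,*

$$
\operatorname{softmin}_{1+\tau}(d^\star)-\log M\ \le\ \max_Vf_\tau(V)\ \le\ \operatorname{softmin}_\tau(d^\star).
$$

*The two bounds differ by at most $\log M$. The lower bound is an equality when the kernels have mutually orthogonal ranges.*

For category kernels, any $k$ members $T_q\subseteq G_q$ give $d_q^\star\ge\frac1k\log\det K_{T_q}$. Hence

$$
\max_V\min_qd_q(V)\ \ge\ \min_q\tfrac1k\log\det K_{T_q}-\log M .
$$

Xu et al. prove this bound for partitions with $\rho=0$, in the limit $\mathrm{LO}\to0$. For $k\ge2$ it holds for every overlap pattern, floor and ridge.

**Why one column differs.** Take $L^{(q)}=u_qu_q^\top$, where the unit vectors $u_q$ span $M$ equally spaced lines in a plane. At $k=1$ the best common share is $\sin^2(\pi/2M)$, which is below $1/M$ for $M\ge3$.

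The obstruction also restricts how Theorem 1 can be proved. Append the same $k-1$ orthonormal directions to every $u_q$, obtaining frames $E_q$ in $\mathbb R^{k+1}$. For every $V$, some $E_q^\top V$ has a singular value at most $\sin(\pi/2M)$. We therefore cannot bound each singular value below by $\sqrt{w_q}$. A weak direction has to be offset by a strong one.

## 4 A Plank Theorem for Determinants

Parts (a) and (b) of Theorem 1 follow from a statement that has no orthogonality constraint on the unknown matrix.

**Theorem 2 (Determinantal planks).** *Let $k\ge2$. For $q\in[M]$, let $E_q\in\mathrm{St}(n,k)$, $B_q\in\mathbb R^{k\times k}$ and $w_q>0$, and put $W=\sum_qw_q$. There is $Z\in\mathbb R^{n\times k}$ with*

$$
\|Z\|_F^2\le kW,\qquad \bigl|\det(E_q^\top Z+B_q)\bigr|\ge w_q^{k/2}\quad\text{for every }q .
$$

*If every $B_q=0$ and $E_q^\top E_r\ne0$ for some $q\ne r$, one can take $\|Z\|_F^2<kW$.*

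For $k=2$ and $B_q=0$, two special cases are classical. For planes sharing a line, the first assertion is the centered form of Bang's theorem stated in Section 2. For planes that are complex lines of one orthogonal complex structure, it follows from Ball's theorem. Theorem 2 allows arbitrary real planes.

**Two columns.** Identify a matrix $[x_1,x_2]\in\mathbb R^{n\times2}$ with $(x_1+ix_2)/\sqrt2\in\mathbb C^n$. Let $z$, $e_q$ and $b_q$ correspond to $Z$, $E_q$ and $E_qB_q$. Then $\|z\|^2=\|Z\|_F^2/2$, and $e_q,\bar e_q$ are orthonormal. With

$$
\alpha_q(z)=e_q^*(z+b_q),\qquad \beta_q(z)=\bar e_q^{\,*}(z+b_q),
$$

we have

$$
\Delta_q(z):=\bigl|\det(E_q^\top Z+B_q)\bigr|=\Bigl|\,|\alpha_q(z)|^2-|\beta_q(z)|^2\Bigr|. \tag{2}
$$

The logarithm of this difference is not subharmonic along complex curves. We therefore reward only its larger term. For $\delta\ge0$, put

$$
m_q(z)=\max\{|\alpha_q(z)|^2,|\beta_q(z)|^2\},\qquad
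\Psi_\delta(z)=\sum_qw_q\log\bigl(m_q(z)+\delta\bigr)-\|z\|^2 .
$$

**The annulus step.** Fix $z$ and $q$. Exchanging $e_q$ with $\bar e_q$ changes neither $\Delta_q$ nor $m_q$. We may thus assume that $\alpha=\alpha_q(z)$ and $\beta=\beta_q(z)$ satisfy $|\alpha|\ge|\beta|$. Keep their product $c=\alpha\beta$ fixed and move along

$$
z(\xi)=z+(\xi-\alpha)e_q+(c/\xi-\beta)\bar e_q,\qquad \xi\in\mathbb C\setminus\{0\}. \tag{3}
$$

If $c=0$, then $\beta=0$; we read $c/\xi$ as $0$ and allow $\xi=0$. In both cases $z(\alpha)=z$. For $t>0$, the set

$$
\mathcal A_t=\{\xi:\Delta_q(z(\xi))\le t\}
$$

is a compact annulus, or a disc if $c=0$, and $\Delta_q=t$ on its boundary.

If $\Delta_q(z)<w_q$, the maximum principle finds a point on the boundary of $\mathcal A_{w_q}$ with larger $\Psi_0$. A maximizer of $\Psi_0$ therefore satisfies all $M$ determinant bounds.

**More columns.** Even budgets are filled two columns at a time. For an odd budget we choose one column at random in three-dimensional subspaces. Categories that it serves poorly receive more weight in the final pair. Newton's shell theorem shows that this compensation does not increase the expected total weight.

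## 5 Computing the Frame, and the Limits of Ascent and Rounding

**Algorithm.** Each violated bound yields a definite increase in $\Psi_\delta$, so a global maximizer is not needed.

> **Algorithm 1: Annulus ascent for two columns**
>
> **Require:** $E_q\in\mathrm{St}(n,2)$ with $B_q=0$; weights $w_q>0$ summing to one; $0<\delta<1$
>
> 1. $z\leftarrow0$; $J\leftarrow\lceil48\,\delta^{-5/2}\rceil$
> 2. **while** some $q$ has $\Delta_q(z)<w_q-3\delta$ **do**
>    - form the curve (3) for this $q$
>    - place $J$ equally spaced points on each boundary circle of $\mathcal A_{w_q-\delta}$
>    - $z\leftarrow z(\xi)$ for the point $\xi$ with the largest $\Psi_\delta(z(\xi))$
>    - $z\leftarrow z/\max\{1,\|z\|\}$
> 3. **return** $z$

We count real operations, with elementary functions and uniform random draws at unit cost.

**Theorem 3 (Constructive shares).** *In the setting of Theorem 1, let the $E_q$ be given and let $0<\epsilon\le1$. A frame with $s_q(V)\ge w_q/(1+\epsilon)^2$ for every $q$ can be computed with $\lfloor k/2\rfloor$ calls to Algorithm 1. Each call takes $O((M/\epsilon)^2\log(2M/\epsilon))$ iterations. The total cost is polynomial in $n$, $M$ and $1/\epsilon$, deterministically for even $k$ and in expectation for odd $k$.*

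With the weights used to prove Corollary 1, this frame scores at least the lower bound there minus $2\epsilon$. Monotone SCF started from it retains that bound on $f_\tau$.

**When ascent fails.** The starting point matters even for two categories. Duplicates that belong to both can create poor local maxima.

**Proposition 1 (Poor local maxima).** *For every $k\ge2$, $\tau>0$ and $N\ge1$, there is an instance with two categories and $N+k+1$ items with the following property. For all sufficiently small $\mathrm{LO},\rho>0$, the objective $f_\tau$ has a local maximum at which both shares are at most $(3/N)^{1/k}$.*

**When rounding fails.** The shifts $B_q$ in Theorem 2 let us place a high-scoring frame close to any given one. The leverage scores of $V$ are the diagonal entries of $VV^\top$.

**Proposition 2 (Every subset is a rounding).** *Let $k\ge2$. For every $S\subseteq[n]$ of size $k$, there is a frame $V$ with leverage scores at least $2/3$ on $S$ and at most $1/3$ elsewhere, such that $s_q(V)\ge1/(6kM)$ for every $q$. In particular, $f_\tau(V)\ge\max f_\tau-\log(6kM)$.*

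Keeping the $k$ largest leverage scores of this frame returns $S$, and the loss $\log(6kM)$ does not depend on the floor. In contrast, at $\rho=0$ a subset that omits a category scores at most $-2\log(1/\mathrm{LO})$ on it. A relaxed score within $\log(6kM)$ of optimal therefore certifies nothing about the rounded subset before swaps.

## 6 Discussion and Future Work

With at least two columns, overlap never lowers the shares that the Stiefel relaxation can guarantee. Up to $\log M$, the relaxed optimum is determined by the separate category spectra, so it carries limited information about how the categories compete for items. This extends to overlapping categories the explanation that Xu et al. give for weak rounding on partitions.

Our guarantees concern frames, and they give no approximation bound for the discrete problem. Algorithm 1 has a polynomial cost of high degree, and we have not tested it as a warm start. When the optimum lies far above the proportional level, Gaussian rounding may return a better frame. A natural next step is to make Theorem 1(b) quantitative in the angles between the leading eigenspaces.

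## A Technical Appendix

Appendices A.1–A.3 prove Theorem 2, and the remaining subsections derive the other results. For a matrix $X$ with $j$ columns, write $\operatorname{vol}(X)=\sqrt{\det X^\top X}$. The arithmetic–geometric mean inequality gives

$$
\operatorname{vol}(X)^{2/j}\le\|X\|_F^2/j. \tag{4}
$$

### A.1 Two columns

For $X=E_q^\top Z+B_q=E_q^\top(Z+E_qB_q)$, direct expansion gives

$$
2\alpha_q=X_{11}+X_{22}+i(X_{12}-X_{21}),\qquad 2\beta_q=X_{11}-X_{22}+i(X_{12}+X_{21}).
$$

Thus $|\alpha_q|^2-|\beta_q|^2=\det X$, which proves (2).

**Lemma 1 (Splitting along the curve).** *Suppose that $\Psi_\delta(z)$ is finite. Along (3), put $y(\xi)=\Delta_q(z(\xi))$, and define $R(y)=\sqrt{y^2+4|c|^2}$ and $m(y)=(R(y)+y)/2$. Then*

$$
\Psi_\delta(z(\xi))=h(\xi)+g(y(\xi))+\mathrm{const},
$$

*where*

$$
h(\xi)=\sum_{r\ne q}w_r\log\bigl(m_r(z(\xi))+\delta\bigr)+2\operatorname{Re}b_q^*z(\xi),\qquad
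g(y)=w_q\log\bigl(m(y)+\delta\bigr)-R(y).
$$

*The function $h$ is subharmonic, and for $y>0$,*

$$
g'(y)=\frac1{R(y)}\left(\frac{w_q\,m(y)}{m(y)+\delta}-y\right). \tag{5}
$$

*Proof.* Along the curve, $\alpha_q=\xi$ and $\beta_q=c/\xi$. The numbers $|\xi|^2$ and $|c/\xi|^2$ have absolute difference $y$ and product $|c|^2$. Their sum is therefore $R(y)$, and the larger is $m(y)$.

The component of $z(\xi)+b_q$ orthogonal to $e_q,\bar e_q$ is constant. Hence

$$
\|z(\xi)\|^2=\|z(\xi)+b_q\|^2-2\operatorname{Re}b_q^*z(\xi)-\|b_q\|^2=R(y)-2\operatorname{Re}b_q^*z(\xi)+\mathrm{const},
$$

which gives the splitting.

Each logarithm in $h$ is the maximum of two functions $\log(|p|^2+\delta)$ with $p$ holomorphic, so it is subharmonic. The last term of $h$ is harmonic. Finally, $R'=y/R$ and $m'=m/R$ give (5). ∎

**Lemma 2 (Maximizers).** *The function $\Psi_0$ attains its maximum. Every maximizer satisfies $\|z\|^2\le W$ and $\Delta_q(z)\ge w_q$ for all $q$.*

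*Proof.* The function $e^{\Psi_0}$ is continuous, is positive somewhere and tends to zero at infinity. So a maximizer $z$ exists, and $\Psi_0(z)$ is finite.

*Determinants.* Suppose that $\Delta_q(z)<w_q$. Then $\alpha\in\mathcal A_{w_q}$, and the maximum principle gives $\xi\in\partial\mathcal A_{w_q}$ with $h(\xi)\ge h(\alpha)$. At $\delta=0$, formula (5) reads $g'(y)=(w_q-y)/R(y)$. Hence $g(y(\xi))=g(w_q)>g(\Delta_q(z))$, and $\Psi_0(z(\xi))>\Psi_0(z)$. This is a contradiction.

*Norm.* Suppose that $\|z\|^2>W$. The function

$$
H(\zeta)=\sum_qw_q\log\max\bigl\{|e_q^*(z+\zeta b_q)|^2,\ |\bar e_q^{\,*}(z+\zeta b_q)|^2\bigr\}
$$

is subharmonic on $\mathbb C$. For $\zeta\ne0$ and $t=|\zeta|^{-2}$,

$$
\Psi_0(z/\zeta)=H(\zeta)+W\log t-t\|z\|^2 .
$$

The circle $|\zeta|^2=\|z\|^2/W$ encloses $1$, so it contains a point with $H(\zeta)\ge H(1)$. There $t=W/\|z\|^2\ne1$, which is the unique maximizer of $W\log t-t\|z\|^2$. Thus $\Psi_0(z/\zeta)>\Psi_0(z)$, again a contradiction. ∎

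### A.2 All budgets

Split the columns as $Z=[Z',Z'']$ and $B_q=[B_q',B_q'']$, with $j$ columns in the first block. Put $X_q'=E_q^\top Z'+B_q'$. If $X_q'$ has rank $j$, choose $N_q\in\mathrm{St}(k,k-j)$ with $N_q^\top X_q'=0$. In an orthonormal basis adapted to the range of $X_q'$, the full matrix is block triangular, so

$$
\bigl|\det(E_q^\top Z+B_q)\bigr|=\operatorname{vol}(X_q')\,\bigl|\det\bigl((E_qN_q)^\top Z''+N_q^\top B_q''\bigr)\bigr|. \tag{6}
$$

Once $Z'$ is fixed, the last factor defines an instance of Theorem 2 with budget $k-j$. We call it the *residual instance*.

*Proof of the first assertion of Theorem 2.* Lemma 2 is the case $k=2$.

*Three columns.* Take $j=1$. Let $\theta_1,\dots,\theta_M$ be independent and uniform on the unit sphere of $\mathbb R^3$, and set

$$
v=\sum_q\sqrt{w_q}\,E_q\theta_q,\qquad a_q=\|E_q^\top v+B_q'\|,\qquad w_q'=\frac{w_q^{3/2}}{a_q},\qquad W'=\sum_qw_q'.
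$$

Independence gives $\mathbb E\|v\|^2=W$. For $r>0$ and $x\in\mathbb R^3$, Newton's shell formula is

$$
\mathbb E\,\frac1{\|r\theta_q+x\|}=\frac12\int_{-1}^1\frac{dt}{\sqrt{r^2+\|x\|^2+2r\|x\|t}}=\frac1{\max\{r,\|x\|\}}.
$$

Conditional on the other $\theta$'s, the vector $E_q^\top v+B_q'$ is $\sqrt{w_q}\,\theta_q$ plus a constant. Hence $\mathbb E\,a_q^{-1}\le w_q^{-1/2}$, and

$$
\mathbb E\,W'\le W,\qquad \mathbb E\bigl[\|v\|^2+2W'\bigr]\le3W. \tag{7}
$$

Fix an outcome with $\|v\|^2+2W'\le3W$ and put $Z'=v$. Apply the case $k=2$ to the residual instance with weights $w_q'$. Then $\|Z''\|_F^2\le2W'$, so $\|Z\|_F^2\le3W$. By (6), the $q$th determinant has modulus at least $a_qw_q'=w_q^{3/2}$.

*Four or more columns.* Take $j=2$ and any $C_q\in\mathrm{St}(k,2)$. Apply the case $k=2$ to the frames $E_qC_q$ and shifts $C_q^\top B_q'$. This gives $\|Z'\|_F^2\le2W$ and

$$
\operatorname{vol}(X_q')\ge|\det(C_q^\top X_q')|\ge w_q .
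$$

The residual instance has budget $k-2\ge2$. Induction with the same weights, followed by (6), completes the proof. ∎

**Comparison with strong polarization.** We verify the baseline quoted in Sections 1 and 2, which is not used elsewhere. For $W\le1$, inequality (1) gives a matrix $Z$ with unit columns and

$$
\sum_qw_q^{k+1}/\det(E_q^\top Z)^2\le1.
$$

The case $k=1$ is (1). For larger $k$, use (1) to choose a unit first column $v$ with $\sum_qw_q^2/a_q^2\le1$, where $a_q=\|E_q^\top v\|$. Then apply induction and (6) with weights $w_q(w_q/a_q^2)^{1/k}$, whose sum is at most one by Hölder's inequality. By (9) below, the resulting shares are at least $w_q^{1+1/k}$.

### A.3 Strict improvement

In this subsection every $B_q$ is zero.

**Lemma 3 (Tight bounds force orthogonality).** *Let $k=2$. If a maximizer $z$ of $\Psi_0$ has $\Delta_q(z)=w_q$, then $E_r^\top E_q=0$ for every $r\ne q$.*

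*Proof.* By Lemma 2, we can name each pair $e_r,\bar e_r$ so that $|\alpha_r(z)|>|\beta_r(z)|$. Form the curve (3) for $q$, and put $z_0=z-\alpha e_q-\beta\bar e_q$. For $r\ne q$, define

$$
p_r(\xi)=e_r^*z(\xi)=(e_r^*e_q)\,\xi+e_r^*z_0+(e_r^*\bar e_q)\,c/\xi,\qquad
\tilde h(\xi)=\sum_{r\ne q}w_r\log|p_r(\xi)|^2 .
$$

We have $|p_r(\xi)|^2\le m_r(z(\xi))$, with equality at $\xi=\alpha$. Maximality and Lemma 1 give

$$
\tilde h(\xi)+g(y(\xi))\le\tilde h(\alpha)+g(w_q)\quad\text{for all }\xi. \tag{8}
$$

*Each $p_r$ is a monomial.* Both terms on the left of (8) are smooth near $\alpha$, and $g'(w_q)=0$. Hence $\nabla\tilde h(\alpha)=0$. By (8) and the maximum principle, $\tilde h\le\tilde h(\alpha)$ on $\mathcal A_{w_q}$, and $\alpha$ lies on the outer boundary of this set.

Take a small disc inside $\mathcal A_{w_q}$, tangent to the boundary at $\alpha$, on which $\tilde h$ is harmonic. By Hopf's lemma, a nonconstant harmonic function on a disc has a nonzero normal derivative at a boundary maximum. So $\tilde h$ is constant on this disc, and the rational function $\sum_{r\ne q}w_rp_r'/p_r$ vanishes identically.

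A nonzero root of any $p_r$ would give this function a pole with positive residue. Thus each $p_r$ is a monomial, of some degree $j_r\in\{-1,0,1\}$, and $\sum_{r\ne q}w_rj_r=0$.

*Each $p_r$ is constant.* Suppose that $j_r=-1$. Then $e_r^*e_q=0$, the number $\gamma=e_r^*\bar e_q$ is nonzero, and $m_r(z)=|\gamma\beta|^2$. Conjugating these inner products gives

$$
\beta_r(z(\xi))=\bar\gamma\,\xi+\bar e_r^{\,*}z_0 .
$$

At some point of the circle $|\xi|=|\alpha|$, this has modulus at least $|\gamma\alpha|>|\gamma\beta|$. On that circle, $\|z(\xi)\|$, $m_q$ and all the $|p_{r'}|$ are constant. At that point $m_r$ has increased and no other term of $\Psi_0$ has decreased, contradicting maximality.

So every $j_r\ge0$, and therefore every $j_r=0$. This gives $e_r^*e_q=0$ and $c\,e_r^*\bar e_q=0$ for all $r\ne q$.

*The case $c=0$.* Here $\beta=0$ and $m_r(z)=|e_r^*z_0|^2>0$. For $|\xi|=|\alpha|$, the vector $z_0+\xi\bar e_q$ has the same norm and the same $m_q$ as $z$. By maximality, the subharmonic function

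$$
\sum_{r\ne q}w_r\log|e_r^*z_0+\xi\,e_r^*\bar e_q|^2
$$

is bounded on that circle by its value at $0$. It is therefore constant on the disc, and the residue argument gives $e_r^*\bar e_q=0$.

In both cases $e_r$ is orthogonal to $e_q$ and $\bar e_q$. Taking real and imaginary parts gives $E_r^\top E_q=0$. ∎

*Proof of the second assertion of Theorem 2.*

*Two columns.* Let $\mathcal Q$ be the nonempty set of indices $q$ with $E_q^\top E_r\ne0$ for some $r\ne q$. Any such $r$ also lies in $\mathcal Q$. Lemmas 2 and 3, applied to this subfamily, give $Z$ with $\|Z\|_F^2\le2\sum_{q\in\mathcal Q}w_q$ and $|\det E_q^\top Z|>w_q$ for all $q\in\mathcal Q$.

Shrink $Z$ slightly and project its columns onto the span of these planes. Then add $\sum_{q\notin\mathcal Q}\sqrt{w_q}\,E_q$. The added planes are orthogonal to that span and to each other, so all determinant bounds hold and the squared norm is below $2W$.

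*Three columns.* Scale so that $W=1$, and use the random column $v$ of Appendix A.2. The cross terms in $\|v\|^2$ are uncorrelated, and

$$
\operatorname{Var}\|v\|^2=\tfrac49\sum_{q<r}w_qw_r\|E_q^\top E_r\|_F^2>0.
$$

Hence $\mathbb E\|v\|<1$. By (7), some outcome has $v\ne0$ and $\|v\|+W'<2$, so $\|v\|W'<1$. Using $tv$ as the first column gives total squared norm at most $t^2\|v\|^2+2W'/t$. The minimum over $t>0$ is $3(\|v\|W')^{2/3}<3$.

*Four or more columns.* Choose the $C_q$ in Appendix A.2 so that $C_q^\top E_q^\top E_rC_r\ne0$ for one pair $q\ne r$. The first two columns can then be taken with squared norm below $2W$. ∎

### A.4 From determinants to shares

Let $\Lambda_q$ be the diagonal matrix of the $k$ leading eigenvalues of $L^{(q)}$. Since $L^{(q)}\succeq E_q\Lambda_qE_q^\top$, every frame has $s_q(V)\ge|\det E_q^\top V|^{2/k}$. If $V$ is an orthonormal basis for the range of a rank-$k$ matrix $Y\in\mathbb R^{n\times k}$, then (4) gives

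$$
s_q(V)\ \ge\ \left(\frac{|\det E_q^\top Y|}{\operatorname{vol}(Y)}\right)^{2/k}\ \ge\ \frac{|\det E_q^\top Y|^{2/k}}{\|Y\|_F^2/k}. \tag{9}
$$

*Proof of Theorem 1.* For (a) and (b), apply Theorem 2 with $B_q=0$ and take $Y=Z$ in (9).

For (c), let $P_q$ project onto the range of $L^{(q)}$. Then $V^\top L^{(q)}V=(P_qV)^\top L^{(q)}(P_qV)$. Orthonormalizing $P_qV$ shows that this matrix has determinant at most $e^{kd_q^\star}\operatorname{vol}(P_qV)^2$. By (4), $s_q(V)\le\|P_qV\|_F^2/k$. These bounds sum to at most one. ∎

*Proof of Corollary 1.* The upper bound follows from $d_q\le d_q^\star$. The two bounds differ by at most $\log M$ because $\operatorname{softmin}_t$ is nondecreasing in $t$, by the power-mean inequality.

Put $T=\sum_qe^{-d_q^\star/(1+\tau)}$ and $w_q=e^{-d_q^\star/(1+\tau)}/T$. Theorem 1 gives a frame with $d_q(V)\ge\frac\tau{1+\tau}d_q^\star-\log T$ for all $q$. Substitution yields

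$$
f_\tau(V)\ge\tau\log M-(1+\tau)\log T=\operatorname{softmin}_{1+\tau}(d^\star)-\log M .
$$

For orthogonal ranges and $\tau>0$, Hölder's inequality and Theorem 1(c) give, at every frame with finite scores,

$$
T=\sum_qe^{-d_q/(1+\tau)}s_q^{1/(1+\tau)}\le\Bigl(\sum_qe^{-d_q/\tau}\Bigr)^{\tau/(1+\tau)} .
$$

This is the reverse bound. For $\tau=0$, use $T=\sum_qe^{-d_q}s_q\le e^{-\min_qd_q}$. ∎

### A.5 Iteration count

*Proof of Theorem 3.* We first analyze Algorithm 1. Every iteration begins with $\|z\|\le1$ and an index $q$ with $\Delta_q(z)<w_q-3\delta$. In particular, $w_q>3\delta$. Since $2|c|\le\|z\|^2\le1$, we have $R(y)\le\sqrt2$ for $y\le w_q$.

*Gain.* From (5) and $m(y)\ge y$,

$$
g'(y)\ge\frac{y\,(w_q-\delta-y)}{R(y)(y+\delta)}\ge0\qquad(0<y\le w_q-\delta).
$$

On $[w_q-2\delta,w_q-\delta]$ we have $y/(y+\delta)\ge1/2$. Integrating over this interval gives

$$
g(w_q-\delta)-g(\Delta_q(z))\ge\frac{\delta^2}{4\sqrt2}>\frac{\delta^2}6 .
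$$

By the maximum principle, some $\xi\in\partial\mathcal A_{w_q-\delta}$ has $h(\xi)\ge h(\alpha)$.

*Grid error.* Each $\sqrt{m_r}$ is $1$-Lipschitz in $z$, and $t\mapsto\log(t^2+\delta)$ is $\delta^{-1/2}$-Lipschitz. On either boundary circle, $z(\xi)$ moves at speed $\sqrt{R(w_q-\delta)}\le2^{1/4}$ per radian. Passing to the nearest grid point lowers $h$ by at most $2^{1/4}\pi/(J\sqrt\delta)<\delta^2/12$. The chosen point therefore raises $\Psi_\delta$ by at least $\delta^2/12$.

*Termination.* If the new point has $t=\|z\|^2>1$, rescaling changes $\Psi_\delta$ by at least $t-1-\log t\ge0$. Also,

$$
\Psi_\delta(0)=\log\delta,\qquad \Psi_\delta(z)\le\log(\|z\|^2+\delta)-\|z\|^2\le\delta-1<0.
$$

The algorithm thus stops within $12\delta^{-2}\log(1/\delta)$ iterations, with $\|z\|\le1$ and $\Delta_q(z)\ge w_q-3\delta$ for all $q$. Each iteration costs $O(MnJ)$ operations.

*Arbitrary weights.* Given positive weights with sum $W$, run Algorithm 1 with

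$$
\hat w_q=\frac{w_q/W+\epsilon/M}{1+\epsilon},\qquad \delta=\frac{\epsilon}{3M(1+\epsilon)},
$$

and multiply its output by $\sqrt{(1+\epsilon)W}$. The resulting two columns satisfy $|\det E_q^\top Z|\ge w_q$ and $\|Z\|_F^2\le2(1+\epsilon)W$.

*All columns.* Follow Appendix A.2 with $W=1$, using this routine for every pair. All residual shifts are zero. If $k$ is odd, redraw $v$ until $\|v\|^2+2W'\le3(1+\epsilon)$. By (7) and Markov's inequality, each draw succeeds with probability at least $\epsilon/(1+\epsilon)$.

The final matrix has $\|Z\|_F^2\le k(1+\epsilon)^2$ and $|\det E_q^\top Z|\ge w_q^{k/2}$ for all $q$. Orthonormalize it and apply (9). ∎

### A.6 Local maxima and rounding

*Proof of Proposition 1.* Let $x_1,\dots,x_k$ be the standard basis of the feature space $\mathbb R^k$. The items are:

- $N$ items with feature $x_1$, each in both categories;
- an item $a$ with feature $x_1$ in $G_1$ only, and an item $b$ with feature $x_1$ in $G_2$ only;
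- $k-1$ items with features $x_2,\dots,x_k$, each in both categories.

First take $\mathrm{LO}=\rho=0$. Let $U_q\in\mathbb R^{n\times k}$ be the feature matrix with the rows of nonmembers set to zero, and put $\phi_q(V)=\det(U_q^\top V)$. Then

$$
\det(V^\top L^{(q)}V)=\phi_q(V)^2,\qquad e^{kd_q^\star}=\det(U_q^\top U_q)=N+1.
$$

The first columns of $U_1$ and $U_2$ differ by a vector of norm $\sqrt2$. Their remaining columns agree and have unit norm. Hence $|\phi_1-\phi_2|\le\sqrt2$ on $\mathrm{St}(n,k)$.

Consider the open set $\mathcal O=\{V:\phi_1(V)>0>\phi_2(V)\}$. It contains the frame whose first column is $(\mathbf 1_a-\mathbf 1_b)/\sqrt2$ and whose other columns select the last $k-1$ items. On its closure, $\phi_1^2,\phi_2^2\le2$. The function $e^{f_\tau}$ is positive on $\mathcal O$ and zero on its boundary.

This function is jointly continuous in $V$, $\mathrm{LO}$ and $\rho$. For small parameters, its maximum over the compact closure of $\mathcal O$ is therefore attained inside $\mathcal O$, at a local maximum of $f_\tau$. By continuity again, that point has $\det(V^\top L^{(q)}V)\le3$, while $e^{kd_q^\star}\ge N$. Both shares are at most $(3/N)^{1/k}$. ∎

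*Proof of Proposition 2.* Let $V_S$ be the coordinate frame of $S$, and put $\eta=1/(3k)$. Apply Theorem 2 with $B_q=E_q^\top V_S$ and $w_q=\eta/M$. Then $\|Z\|_F^2\le1/3$, and $Y=V_S+Z$ satisfies

$$
|\det E_q^\top Y|^{2/k}\ge\eta/M,\qquad \|Y\|_F^2/k\le(1+\sqrt\eta)^2 .
$$

Let $V$ be an orthonormal basis for the range of $Y$. By (9) and $k\ge2$,

$$
s_q(V)\ge\frac1{(1+\sqrt{3k})^2M}\ge\frac1{6kM}.
$$

Since $(I-VV^\top)Y=0$,

$$
\sum_{i\in S}\bigl(1-(VV^\top)_{ii}\bigr)=\|(I-VV^\top)V_S\|_F^2=\|(I-VV^\top)Z\|_F^2\le\tfrac13 .
$$

Thus each item of $S$ has leverage at least $2/3$. The leverage scores sum to $k$, so their total outside $S$ is at most $1/3$. Finally, $f_\tau(V)\ge\operatorname{softmin}_\tau(d^\star)-\log(6kM)$, and $\operatorname{softmin}_\tau(d^\star)\ge\max f_\tau$. ∎
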